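# Data-driven stochastic optimization with integrated confidence region: a short proof of the mean-risk bound

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider parametric stochastic optimization problems with a compact parameter set, i.i.d. observations and expected losses normalized to $[0,1]$. Rebennack proposed minimizing the likelihood-weighted expected loss over a confidence region. He proved that the solution minimizes the mean-risk, up to an explicit constant, for every a-priori distribution with Lipschitz-continuous density. We prove this theorem in a few lines. The solution is exactly optimal for a data-dependent surrogate of the a-priori density, so its excess mean-risk is at most the $L^1$ distance between the density and the surrogate. One estimate of this distance yields both cases of the theorem and the bound for the standard Bayesian approach. The estimate holds for confidence regions of any shape and for any estimator, biased or not.

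**Keywords** Data-driven stochastic optimization · Distributional ambiguity · Bayesian approach · Confidence region · Mean-risk

## 1 Introduction

Stochastic optimization, as introduced by Dantzig [2] and Beale [1], treats the distribution of the uncertain quantities as given. When only a family of candidate distributions is available, one may hedge against its worst member [8] or average over the family in the Bayesian way [12]. Averaging requires an a-priori distribution, which raises the question of how much is lost if the wrong one is chosen.

Rebennack [9] gave a finite-sample answer for a compact parameter set $\Theta$, i.i.d. observations and normalized expected losses. His model averages the expected loss, weighted by the likelihood, over a confidence region at level $(1-\alpha)$. By his main theorem [9, Theorem 1], the mean-risk of its solution exceeds that of any other decision function by at most
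$$\alpha+\eta^*(\alpha)\cdot\lambda(\Theta)\cdot l_{\mathrm W},$$
whenever the a-priori density $w$ has Lipschitz constant $l_{\mathrm W}$. Here, $\lambda(\Theta)$ is the Lebesgue measure of $\Theta$ and $\eta^*(\alpha)$ measures the accuracy of an estimator $T_o$, averaged over $\Theta$. The original proof, which is the only one known to us, decomposes the difference of mean-risks into three signed integrals and bounds them separately. It continues with a second case for unbiased $T_o$, and the computation is repeated for the standard Bayesian approach.

Our proof rests on one observation: the solution is *exactly* optimal if $w$ is replaced by the weight that equals $w(T_o)$ on the confidence region and zero elsewhere. Only the $L^1$ distance between these two weights remains to be estimated, and this distance involves neither the loss nor the decisions. The idea of evaluating $w$ at the estimator comes from [9], and the stability of optimal decisions under $L^1$ perturbations is classical; see Sect. 2.1.

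Within the setting above, the contributions of this paper are the following:

- We give a short, self-contained proof of Rebennack's theorem with the same constant. The proof yields a stronger inequality, in which the confidence region and the estimator are arbitrary and need not be related (Theorem 1).
- We obtain asymptotic optimality, given a consistent estimator and levels tending to one (Corollary 1). The bound for the standard Bayesian approach becomes a special case and no longer needs unbiasedness (Corollary 2).
- We make explicit that the expectation in $\eta^*(\alpha)$ is averaged uniformly over $\Theta$, as in the proof in [9]. The bound can fail if this expectation is instead taken at one parameter or under the a-priori distribution (Sect. 6.2).

Sect. 2 states the problem and reviews related work, and Sect. 3 introduces the confidence regions. The theorem and its proof are in Sect. 4. Sect. 5 treats the standard Bayesian approach, Sect. 6 contains two examples, and Sect. 7 concludes.

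Throughout, $\mathbf x$ is a decision, $y$ is a data set and $\|\cdot\|$ is the Euclidean norm.

## 2 The problem under distributional ambiguity

Let $\mathbb X\subset\mathbb R^n$ be non-empty and compact, and let $L:\mathbb R^n\times\mathbb R^l\to\mathbb R$ be a continuous loss function. The random vector $\xi$ has distribution $P_\theta$ with an unknown parameter $\theta\in\Theta$. The aim is to choose $\mathbf x\in\mathbb X$ with small expected loss $\mathbb E_\theta[L(\mathbf x,\xi)]$. We work in the setting of [9].

**Assumption 1** The set $\Theta\subset\mathbb R^{\tilde d}$ is compact with $\lambda(\Theta)>0$. The infimum $m$ and the supremum $M$ of $\mathbb E_\theta[L(\mathbf x,\xi)]$ over $\mathbb X\times\Theta$ are finite, and $m<M$. □

The normalized expected loss, written $\mathbb E_\theta[Q(\mathbf x,\xi)]$ in [9], is
$$q(\mathbf x,\theta):=\frac{\mathbb E_\theta[L(\mathbf x,\xi)]-m}{M-m}\in[0,1].\tag{1}$$

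**Assumption 2** The observation $\zeta=(\xi_1,\dots,\xi_R)$ consists of i.i.d. copies of $\xi$. The distributions $P_\theta$ have densities $f(\cdot|\theta)$ with respect to Lebesgue measure or, in the discrete case, counting measure on a countable set. □

Let $\Xi$ be the sample space of $\zeta$. We write $dy$ for the corresponding Lebesgue or counting measure on $\Xi$, and $p(y|\theta):=\prod_{r=1}^R f(y_r|\theta)$ for the likelihood. As is implicit in [9], $f$ is jointly measurable, and all regions, estimators, radii and selections of optimal solutions are measurable.

### 2.1 Stability of Bayesian decisions

Replacing a slowly varying a-priori density by a constant where the likelihood is concentrated is the principle of stable estimation of Edwards, Lindman and Savage [3]. Hartigan [4] studies such locally uniform distributions asymptotically. Likelihoods integrated over small sets also underlie the maximum probability estimators of Weiss and Wolfowitz [11].

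Kadane and Chuang [6] analyze when a decision stays nearly optimal under perturbations of the loss and the distribution. For bounded losses, it is well known that the cost of optimizing against a wrong distribution is controlled by the total variation distance; see, e.g., Jewson et al. [5, Sect. 4.1]. Simchowitz et al. [10] prove bounds of this kind for sequential decisions. Inequality (8) below is this elementary principle, applied to an unnormalized weight that depends on the data. We derive it directly, and no result from the literature is needed in our proofs.

## 3 Estimators and confidence regions

### 3.1 Confidence region

**Definition 1** An *estimator* is a measurable function $T:\Xi\to\Theta$. For $0\le\alpha<1$, a *confidence region at level $(1-\alpha)$* is a measurable set $C\subseteq\Xi\times\Theta$ with
$$P_\theta\big((\zeta,\theta)\notin C\big)\le\alpha\qquad\forall\theta\in\Theta.\tag{2}$$
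For data $y$, we write $C(y):=\{\theta\in\Theta:(y,\theta)\in C\}$. □

### 3.2 Integrated confidence region

The construction in [9] starts from confidence regions $C_1,\dots,C_V$ at levels $(1-\alpha_j)$ with $\sum_j\alpha_j=\alpha$, and forms $I(y):=\bigcap_j C_j(y)$. The estimator $T_o(y)$ is a point of $I(y)$ whose largest distance to the points of $I(y)$ is minimal. If there is no such point, any point of $\Theta$ may be taken. With $\sup\emptyset:=0$, set
$$\varepsilon(\alpha,y):=\sup_{\theta\in I(y)}\|\theta-T_o(y)\|,\qquad H:=\big\{(y,\theta)\in\Xi\times\Theta:\|\theta-T_o(y)\|\le\varepsilon(\alpha,y)\big\}.$$
Since $H(y)\supseteq I(y)$, the region $H$ misses $\theta$ only if some $C_j$ does, which has probability at most $\sum_j\alpha_j=\alpha$. Thus $H$ is a confidence region at level $(1-\alpha)$.

The expected radius and the standard deviation of $T_o$ are
$$\epsilon(\alpha):=\frac1{\lambda(\Theta)}\int_\Theta\mathbb E_\theta[\varepsilon(\alpha,\zeta)]\,d\theta,\qquad \operatorname{std}(T_o):=\frac1{\lambda(\Theta)}\int_\Theta\sqrt{\mathbb E_\theta\|T_o-\mathbb E_\theta T_o\|^2}\;d\theta.\tag{3}$$
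Finally,
$$\eta^*(\alpha):=\begin{cases}\min\{\epsilon(\alpha),\operatorname{std}(T_o)\},&\text{if }\mathbb E_\theta T_o=\theta\text{ for all }\theta\in\Theta,\\ \epsilon(\alpha),&\text{otherwise.}\end{cases}$$

**Remark 1** The notation in [9] suppresses the dependence of the two integrands in (3) on $\theta$. The proof there equates the two integrals with $\lambda(\Theta)\epsilon(\alpha)$ and $\lambda(\Theta)\operatorname{std}(T_o)$, so (3) gives exactly the constants of that proof. If the integrands do not depend on $\theta$, the averaging has no effect. Replacing the averages by suprema only weakens the bound below. Two other readings are ruled out in Sect. 6.2. □

## 4 Stochastic optimization with confidence level

### 4.1 Decision functions and mean-risk

On $\Xi\times\Theta$, we use the measure
$$d\mu:=p(y|\theta)\,dy\,d\theta .$$
Its total mass is $\lambda(\Theta)<\infty$, so bounded measurable functions may be integrated in either order.

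**Definition 2** Let $\mathcal D$ be the set of *decision functions*, i.e., of measurable functions $d:\Xi\to\mathbb X$. For a distribution $W$ on $\Theta$ with density $w$, the *mean-risk* of $d\in\mathcal D$ is
$$R_{\mathrm W}(d):=\int q\big(d(y),\theta\big)\,w(\theta)\,d\mu.\tag{4}$$
□

**Definition 3** For a confidence region $C$, let $B_C\in\mathcal D$ be any decision function such that $B_C(y)$ solves
$$\min\left\{\int_{C(y)}q(\mathbf x,\theta)\,p(y|\theta)\,d\theta\;:\;\mathbf x\in\mathbb X\right\}\tag{5}$$
for every $y\in\Xi$. For the integrated confidence region, we write $B^*:=B_H$. □

For $C=H$, problem (5) is the model of [9, Definition 6]. We have omitted its positive normalizing factor, which does not affect the solutions.

### 4.2 The main property of $B^*$

Inequality (7) below is Rebennack's theorem, and (6) is the stronger form that the proof delivers.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $W$ be a distribution on $\Theta$ whose density $w$ is Lipschitz-continuous on $\Theta$ with constant $l_{\mathrm W}$. Then every confidence region $C$ at level $(1-\alpha)$ and every estimator $T$ satisfy*
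$$R_{\mathrm W}(B_C)\le R_{\mathrm W}(d)+\alpha+l_{\mathrm W}\int_C\|\theta-T(y)\|\,d\mu\qquad\forall d\in\mathcal D.\tag{6}$$
*In particular, with $\eta^*(\alpha)$ as in Sect. 3.2,*
$$R_{\mathrm W}(B^*)\le R_{\mathrm W}(d)+\alpha+\eta^*(\alpha)\cdot\lambda(\Theta)\cdot l_{\mathrm W}\qquad\forall d\in\mathcal D.\tag{7}$$

**Proof** Let $v(y,\theta):=w(T(y))$ on $C$ and $v:=0$ outside $C$. Multiplying the objective of (5) by the number $w(T(y))\ge0$ leaves $B_C(y)$ optimal. Integrating over $y$ shows that $\Lambda:=q(B_C(y),\theta)-q(d(y),\theta)$ satisfies $\int\Lambda v\,d\mu\le0$. Since $|\Lambda|\le1$ by (1),
$$R_{\mathrm W}(B_C)-R_{\mathrm W}(d)=\int\Lambda w\,d\mu\le\int\Lambda\,(w-v)\,d\mu\le\int|w-v|\,d\mu.\tag{8}$$
On $C$, the last integrand is at most $l_{\mathrm W}\|\theta-T(y)\|$. Outside $C$, it equals $w(\theta)$ and contributes $\int_\Theta P_\theta\big((\zeta,\theta)\notin C\big)w(\theta)\,d\theta\le\alpha$ by (2). This proves (6).

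For (7), take $C=H$ and $T=T_o$. The integral in (6) is at most $\lambda(\Theta)\epsilon(\alpha)$, because $\|\theta-T_o(y)\|\le\varepsilon(\alpha,y)$ on $H$. For unbiased $T_o$, it is also at most $\lambda(\Theta)\operatorname{std}(T_o)$, because $\mathbb E_\theta\|T_o-\theta\|\le(\mathbb E_\theta\|T_o-\theta\|^2)^{1/2}$. □

Three comments on Theorem 1 are in order:

(i) Inequality (6) uses only the level of the region. The region need not be a ball and need not contain the estimator. The min-max property of $T_o$ is not used anywhere.

(ii) The estimator $T$ does not appear in problem (5). It can therefore be chosen afterwards to make the bound small, without changing the decision.

(iii) Dispensing with unbiasedness matters on a compact parameter set. Suppose that $\Theta=[a,b]$ and that all $P_\theta$ have the same null sets. Then $\mathbb E_aT=a$ forces $T=a$ almost surely under every parameter, so no estimator with values in $\Theta$ is unbiased. The standard deviation is then unavailable in (7), whereas (6) still gives a bound through the mean absolute error.

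### 4.3 Asymptotic analysis

We now let the number $R$ of observations grow.

**Corollary 1** *Let Assumptions 1 and 2 hold for every $R$. Let $C^{(R)}$ be confidence regions at levels $(1-\alpha^{(R)})\to1$, and suppose that there are estimators $T_R$ with $T_R\to\theta$ in probability under every $\theta\in\Theta$. Then, for every $\bar l<\infty$,*
$$R_{\mathrm W}\big(B_{C^{(R)}}\big)-\inf_{d\in\mathcal D}R_{\mathrm W}(d)\longrightarrow0,$$
*uniformly over all $W$ with Lipschitz-continuous density and $l_{\mathrm W}\le\bar l$.*

**Proof** By (6), the difference is at most $\alpha^{(R)}+\bar l\int_\Theta\mathbb E_\theta\|T_R-\theta\|\,d\theta$. As $\|T_R-\theta\|$ is bounded by the diameter of $\Theta$, the integral tends to zero by bounded convergence. □

## 5 Bounding the standard Bayesian approach

The standard Bayesian solution $B$ uses the uniform a-priori distribution on $\Theta$, i.e., it solves (5) with $C(y)=\Theta$.

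**Corollary 2** *Under the assumptions of Theorem 1, every estimator $T$ satisfies*
$$R_{\mathrm W}(B)\le R_{\mathrm W}(d)+l_{\mathrm W}\int_\Theta\mathbb E_\theta\|T-\theta\|\,d\theta\qquad\forall d\in\mathcal D.$$

**Proof** Take $C=\Xi\times\Theta$ and $\alpha=0$ in (6). □

For unbiased $T=T_o$, the last term is at most $\operatorname{std}(T_o)\cdot\lambda(\Theta)\cdot l_{\mathrm W}$. This recovers [9, Corollary 3].

## 6 Illustrative examples

Neither example is needed for the proof of Theorem 1.

### 6.1 Newsvendor problem

In the Newsvendor instance of [9, Sect. 6.1.1], the demand is $\mathcal N(\theta,10^2)$, with $\Theta=[40,55]$, $R=20$ and $\alpha=0.05$. The sample mean $\bar y$ has standard deviation $s=10/\sqrt{20}$. It gives the confidence region $C=\{(y,\theta):|\bar y-\theta|\le zs\}$, where $z\approx1.96$ is the normal critical value.

Let $T(y)$ be the point of $\Theta$ closest to $\bar y$, so that $|T(y)-\theta|\le|\bar y-\theta|$. Then
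$$\frac1{\lambda(\Theta)}\int_C|\theta-T(y)|\,d\mu\le s\int_{-z}^{z}|t|\,\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt=s\sqrt{\frac2\pi}\,\big(1-e^{-z^2/2}\big)\approx1.523.$$
This replaces the value $s\approx2.236$ used for $\eta^*(\alpha)$ in [9]. For the symmetric triangular a-priori density, $l_{\mathrm W}=4/225$, and the bound on the excess mean-risk decreases from about $0.646$ to about $0.456$.

### 6.2 The expectation in $\epsilon(\alpha)$

We show that (7) can fail if the uniform average of $\mathbb E_\theta[\varepsilon(\alpha,\zeta)]$ in (3) is replaced by its value at one "true" parameter, or by its average under $W$.

Let $\Theta=[0,100]$, $\mathbb X=[0,1]$, $R=V=1$, $\alpha=10^{-6}$ and $\delta=10^{-4}$. For $\theta\le1$, let $\xi$ be Bernoulli with mean $\theta$. For $\theta>1$, let $\xi$ be $\theta$ rounded up to a multiple of $\delta$. Put $C_1(y)=[0,1]$ for $y\in\{0,1\}$ and $C_1(y)=[y-\delta,y]$ for $y>1$. This region contains $\theta$ with probability one. The estimator $T_o$ is the midpoint of the interval, which is biased, and $H=C_1$.

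Take $L(x,\xi)=x\,(\min\{\xi,1\}-0.7)$. Its expectation is $x\,(\min\{\theta,1\}-0.7)$, so $M-m=1$. We have $B^*(1)=1$, because $\int_0^1(\theta-0.7)\,\theta\,d\theta<0$. Let $d$ agree with $B^*$ except that $d(1)=0$, and let $w(\theta)=\theta/5000$. Then
$$R_{\mathrm W}(B^*)-R_{\mathrm W}(d)=\frac1{5000}\int_0^1(\theta-0.7)\,\theta^2\,d\theta=\frac1{300000}>3\cdot10^{-6}.$$

The expected radius $\mathbb E_\theta[\varepsilon(\alpha,\zeta)]$ is $1/2$ for $\theta\le1$ and $\delta/2$ for $\theta>1$, and $W([0,1])=10^{-4}$. Hence its value at any $\theta>1$ and its average under $W$ are both at most $10^{-4}$. Since $\lambda(\Theta)\,l_{\mathrm W}=0.02$, either reading would bound the excess mean-risk by $10^{-6}+0.02\cdot10^{-4}=3\cdot10^{-6}$, which is false.

## 7 Conclusions

Rebennack's mean-risk bound follows from one $L^1$ estimate between the a-priori density and a surrogate for which his solution is exactly optimal. The term $\alpha$ accounts for setting the density to zero outside the confidence region. The second term accounts for making it constant inside. The geometry of the region and the unbiasedness of the estimator serve only to express this second term through familiar constants.

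Our argument uses nothing about the expected loss except its range. Future work might determine how far the bound improves under further structure, such as strong convexity.

## References

1. Beale, E.M.L.: On minimizing a convex function subject to linear inequalities. J. Roy. Stat. Soc. B **17**, 173–184 (1955)
2. Dantzig, G.B.: Linear programming under uncertainty. Manage. Sci. **1**, 197–206 (1955)
3. Edwards, W., Lindman, H., Savage, L.J.: Bayesian statistical inference for psychological research. Psychol. Rev. **70**(3), 193–242 (1963)
4. Hartigan, J.A.: Locally uniform prior distributions. Ann. Stat. **24**(1), 160–173 (1996)
5. Jewson, J., Smith, J.Q., Holmes, C.: Principles of Bayesian inference using general divergence criteria. arXiv:1802.09411 (2018)
6. Kadane, J.B., Chuang, D.T.: Stable decision problems. Ann. Stat. **6**(5), 1095–1110 (1978)
7. Pflug, G., Pichler, A.: Multistage Stochastic Optimization. Springer (2014). Chapter 7 gives background on distributional ambiguity.
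8. Rahimian, H., Mehrotra, S.: Frameworks and results in distributionally robust optimization. Open J. Math. Optim. **3**, article no. 4 (2022)
9. Rebennack, S.: Data-driven stochastic optimization for distributional ambiguity with integrated confidence region. J. Global Optim. (2022). https://doi.org/10.1007/s10898-022-01146-y
10. Simchowitz, M., Tosh, C., Krishnamurthy, A., Hsu, D., Lykouris, T., Dudík, M., Schapire, R.E.: Bayesian decision-making under misspecified priors with applications to meta-learning. arXiv:2107.01509 (2021)
11. Weiss, L., Wolfowitz, J.: Maximum probability estimators. Ann. Inst. Stat. Math. **19**, 193–206 (1967)
12. Wu, D., Zhu, H., Zhou, E.: A Bayesian risk approach to data-driven stochastic optimization: formulations and asymptotics. SIAM J. Optim. **28**(2), 1588–1612 (2018)
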